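\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathsf{C}}
\newcommand{\cD}{\mathsf{D}}
\newcommand{\cM}{\mathsf{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cop}{\mathrm{copy}}
\newcommand{\samp}{\mathsf{samp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\pair}[1]{\langle #1\rangle}
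\newcommand{\ase}[1]{=_{#1\text{-a.s.}}}
\newcommand{\asinf}[1]{\succeq_{#1\text{-a.s.}}}

\title{Representable Extensions of Markov Categories\\ and the Theorems of de Finetti, Doob\\ and Blackwell--Sherman--Stein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synthetic Blackwell--Sherman--Stein Theorem assumes \emph{a.s.-compatible representability}, which provides a Markov category with spaces of distributions.
We determine the strength of this assumption for small Markov categories with conditionals and countable Kolmogorov products.
Such a category embeds faithfully, preserving these products, into an a.s.-compatibly representable one with conditionals if and only if the first two outputs of every exchangeable morphism are conditionally independent given the other outputs and the input.
This form of de Finetti's theorem is also equivalent to parametric versions of Doob's consistency theorem and of the Blackwell--Sherman--Stein Theorem itself, both stated without spaces of distributions.
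As a consequence, the known axioms for the existence of de Finetti measures also imply their uniqueness.
Finally, we construct a Markov category with conditionals and countable Kolmogorov products in which all these properties fail, as does Aumann's agreement theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

Categorical probability derives theorems of probability and statistics from axioms on Markov categories~\cite{CJ,Fritz}.
One of its purposes is to find out which features of probability a given theorem depends on.
Three axioms have been particularly useful:
\begin{itemize}
	\item \emph{Conditionals}, which support Bayesian inversion, conditional independence and sufficient statistics~\cite{CJ,Fritz}.
	\item \emph{Kolmogorov products}, which describe infinite families of random variables~\cite{FR}.
	\item \emph{A.s.-compatible representability}, which provides an object $PX$ of distributions on each object $X$.
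	Fritz, Gonda, Perrone and Rischel introduced it to prove the Blackwell--Sherman--Stein (BSS) Theorem~\cite{Blackwell} synthetically~\cite{FGPR}.
	Together with the other two axioms, it also yields de Finetti's theorem~\cite{FGP}.
\end{itemize}
The third axiom looks like a requirement that the category have enough objects.
One might therefore expect that the missing objects can always be adjoined, so that assuming representability costs nothing.
The difficulty is that the larger category must have conditionals again.
In particular, one has to be able to condition on the value of a posterior distribution.

We show that this expectation is false.
In the presence of the first two axioms, we also identify the only obstruction, which is a single conditional independence law.

\paragraph*{Outline and results.}

A \emph{representable extension} of a Markov category $\cC$ is a faithful Markov functor, preserving countable Kolmogorov products, from $\cC$ to an a.s.-compatibly representable Markov category with conditionals.
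It is not required to be full.
Our main result, Theorem~\ref{thm:main}, contains the following statement.
In conditions 2--4, all morphisms may depend on an additional parameter.

\begin{theorem*}
	For a small Markov category $\cC$ with conditionals and countable Kolmogorov products, the following are equivalent:
	\begin{enumerate}
		\item $\cC$ has a representable extension.
		\item \textup{(de Finetti)} Every exchangeable sequence satisfies $x_0\perp x_1\mid x_2,x_3,\dots$
		\item \textup{(Doob)} For every statistical model and every prior, the distribution of an observation can almost surely be recovered from an infinite sample.
		\item \textup{(BSS)} An experiment $f$ is almost surely more informative than $g$ if and only if the replica measure of $f$ is a dilation of that of $g$.
	\end{enumerate}
\end{theorem*}

The \emph{replica measure} of an experiment is the joint law of infinitely many draws from its posterior.
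It takes the place of Blackwell's standard measure and needs no distribution objects.
The theorem is thus a converse to the main results of~\cite{FGPR} and~\cite{FGP}: given the other two axioms, their representability hypothesis is necessary up to an embedding.

After the preliminaries of Section~\ref{sec:prelim}, we prove the equivalence of conditions 2--4 in Section~\ref{sec:bss}.
The main tool is Proposition~\ref{prop:condexp}, which constructs conditional expectations given a random distribution.
In Section~\ref{sec:ext}, we use them to build the extension.
There are two further consequences for categories with conditionals and countable Kolmogorov products:
\begin{itemize}
	\item Under a.s.-compatible representability, the mixing measure in de Finetti's theorem is unique (Corollary~\ref{cor:unique}).
	This property is known as \emph{observational} representability~\cite{MP,Supports}.
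	As far as we know, it has previously been assumed or derived from further structure.
	\item For small categories, the Cauchy--Schwarz axiom guarantees a representable extension (Corollary~\ref{cor:cs}).
	This axiom is the alternative route to de Finetti's theorem taken in~\cite{AH}.
\end{itemize}

In Section~\ref{sec:counter}, we show that the obstruction occurs.
It can even be detected by a statement about three random variables, namely a form of Aumann's agreement theorem~\cite{Aumann}.

\begin{theorem*}
	There is a Markov category with conditionals and countable Kolmogorov products in which two agents with a common prior know each other's posteriors and still disagree.
	It has no faithful Markov functor to any a.s.-compatibly representable Markov category with conditionals.
\end{theorem*}

The closest earlier result is that of Fritz, Gonda, Lorenzin, Perrone and Shah Mohammed~\cite{Empirical}.
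They obtain representability from additional structure, namely partial morphisms that sample from the empirical measure of a sequence.
We likewise encode distributions by infinite samples, but we assume no such structure and enlarge the category instead.
General presheaf constructions embed categories of effectful maps into Kleisli categories~\cite{Power}, but do not address conditionals.
Moss and Staton~\cite{MS} treat the complementary problem of adjoining Kolmogorov products while keeping representability.
Our construction borrows an idea from model theory, where Shelah's canonical base of a stationary type in a stable theory is an imaginary element definable from a Morley sequence (see~\cite{Pillay}).

\paragraph*{Outlook.}

Our construction uses Kolmogorov products throughout, and we do not know a comparable criterion without them.
We also do not know when the extension can be chosen full.
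Finally, we use de Finetti's theorem in its conditional independence form.
Whether it suffices that every exchangeable morphism be \emph{some} mixture of independent repetitions remains open.

\section{Markov Categories}\label{sec:prelim}

\subsection{Definitions and Notation}

A \emph{Markov category} is a symmetric monoidal category with terminal unit $I$ whose objects carry commutative comonoid structures $\cop_X\colon X\to X\otimes X$ compatible with $\otimes$~\cite{Fritz}.
A \emph{Markov functor} is a strong symmetric monoidal functor that preserves copying.
A \emph{state} is a morphism out of $I$.

The \emph{pairing} of two morphisms with the same domain is $\pair{a,b}=(a\otimes b)\,\cop$.
A morphism $a$ is \emph{deterministic} if $\pair{a,a}=\cop\,a$.
We write $f\ase{p}g$ if $\pair{\id,f}\,p=\pair{\id,g}\,p$.

The \emph{parametric Markov category} $\cC_W$ has the objects of $\cC$ and the hom-sets $\cC_W(A,X)=\cC(W\otimes A,X)$, with the parameter copied to every morphism in a diagram~\cite[Section~2.2]{FGPR}.
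Its states are the morphisms of $\cC$ with domain $W$.
We can therefore work with states and recover the general case by passing to $\cC_W$.

A \emph{conditional} of a state $\rho$ on $X\otimes Y$ given $X$ is a morphism $h\colon X\to Y$ with $\rho=\pair{\id,h}\,\nu$, where $\nu$ is the marginal on $X$.
The category $\cC$ \emph{has conditionals} if these exist for all states in all $\cC_W$.
A \emph{Bayesian inverse} $f^\dagger$ of $f\colon\Theta\to X$ with respect to a state $m$ is a conditional of $\pair{\id,f}\,m$ given $X$.

A \emph{Kolmogorov product} $\bigotimes_i X_i$ is a limit of the finite tensor products of the $X_i$ that has deterministic projections and is preserved by every functor $Y\otimes-$~\cite{FR}.
Countable Kolmogorov products allow us to tensor and to pair countable families of morphisms.
For $a\colon\Omega\to X$, we write
\[
	a^\N=\pair{a,a,\dots}\colon\Omega\to X^\N .
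\]
If $x$ is deterministic, then $(ax)^\N=a^\N x$.
Since limits commute, iterated Kolmogorov products are Kolmogorov products, and we regroup their factors without comment.

\begin{definition}[\cite{FGPR}]
	A Markov category is \emph{representable} if for every $X$ there is a morphism $\samp\colon PX\to X$ such that each $f\colon A\to X$ equals $\samp\,f^\sharp$ for a unique deterministic $f^\sharp\colon A\to PX$.
	It is \emph{a.s.-compatibly representable} if, moreover, $f\ase{p}g$ always implies $f^\sharp\ase{p}g^\sharp$.
\end{definition}

Conditionals and a.s.-compatible representability pass from $\cC$ to $\cC_W$, with the same objects $PX$~\cite[Lemmas~2.10 and~3.25]{FGPR}.
Kolmogorov products do so directly by their definition.

\subsection{Random Variables and Kernels}\label{sec:rv}

In this subsection, $\cC$ is any Markov category with conditionals.
A \emph{sample space} is an object $\Omega$ with a state $\mu$.
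A \emph{kernel} on it is a morphism $a\colon\Omega\to X$ taken up to $\mu$-a.s.\ equality, and all equations between kernels are meant in this sense.
One may think of $a$ as a random distribution on $X$.
Postcomposition, pairing and the \emph{mean} $\E a=a\mu$ are well defined on kernels.

A \emph{random variable} is a kernel with a deterministic representative.
Its mean is called its \emph{law}, and $x\sim y$ denotes equality of laws.

\begin{lemma}\label{lem:transfer}
	If $x$ is a random variable with law $\nu$, then $hx=h'x$ if and only if $h\ase{\nu}h'$.
\end{lemma}
\begin{proof}
	For a Bayesian inverse $x^\dagger$ of $x$, we have
	\[
		\pair{\id,h}\,\nu=(x\otimes\id)\pair{\id,hx}\,\mu,
		\qquad
		\pair{\id,hx}\,\mu=(x^\dagger\otimes\id)\pair{\id,h}\,\nu . \qedhere
	\]
\end{proof}

In particular, an equation $hx=h'x$ remains valid when $x$ is replaced by any $y\sim x$.
An \emph{extension} of a sample space is a deterministic state-preserving morphism into it.
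By the lemma, kernels pull back injectively along extensions, and we identify them with their pullbacks.

A kernel is \emph{$x$-measurable} if it has the form $hx$.
For any kernel $a$, put $\E[a\mid x]=hx$, where $h$ is a conditional of $\E\pair{a,x}$ given the second factor.
By Lemma~\ref{lem:transfer}, this is the unique $x$-measurable kernel such that
\[
	\E\pair{\E[a\mid x],b}=\E\pair{a,b}\qquad\text{for all $x$-measurable $b$.}
\]
Uniqueness shows that $\E[-\mid x]$ fixes $x$-measurable kernels and commutes with postcomposition.
It also gives the tower rule: $\E[\E[a\mid y]\mid x]=\E[a\mid x]$ whenever $x$ is $y$-measurable.

For random variables, $x\perp y\mid z$ means that $\E[x\mid y,z]$ is $z$-measurable.
This is the usual conditional independence of~\cite{CJ} and~\cite[Section~12]{Fritz}.
It depends only on the joint law, is symmetric in $x$ and $y$, and satisfies the \emph{chain rule}
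\begin{equation}\label{eq:chain}
	x\perp (y,y')\mid z\quad\iff\quad x\perp y\mid z\ \text{ and }\ x\perp y'\mid y,z .
\end{equation}

We extend sample spaces in two ways.
We write $\omega$ for the projection to the original space $\Omega$.
\begin{itemize}
	\item \emph{Sampling.} Given a kernel $a\colon\Omega\to X$, equip $\Omega\otimes X$ with the state $\pair{\id,a}\,\mu$.
	The second projection $x$ is called a \emph{sample} of $a$. It satisfies $\E[x\mid\omega]=a$.
	\item \emph{Gluing.} Let $z\colon\Omega\to Z$ and $z'\colon\Omega'\to Z$ be random variables with the same law $\nu$.
	The state $\pair{z^\dagger,\id,z'^\dagger}\,\nu$ on $\Omega\otimes Z\otimes\Omega'$ defines a common extension on which $z=z'$ and $\omega\perp\omega'\mid z$.
\end{itemize}

\subsection{Exchangeability}

Suppose now that $\cC$ also has countable Kolmogorov products.
A \emph{sample sequence} of a kernel $a$ is a sample $\bar x=(x_0,x_1,\dots)$ of $a^\N$.
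We write $x_{\ge n}$ for the shifted sequence, so that $\E[x_0\mid\omega,x_{\ge1}]=a$.

An injection $j\colon\N\to\N$ induces the deterministic morphism $(x_n)\mapsto(x_{j(n)})$, also denoted by $j$.
A morphism into $Y\otimes X^\N$ is \emph{exchangeable} if it is invariant under all finite permutations of the factors $X$.
It is then invariant under all injections, because an injection agrees with some finite permutation on each finite set.

The \emph{predictor} $d_\lambda\colon X^\N\to X$ of an exchangeable state $\lambda$ on $X^\N$ is a conditional of the initial coordinate given the others.
It is unique $\lambda$-almost surely, and a sequence with law $\lambda$ satisfies $\E[x_0\mid x_{\ge1}]=d_\lambda x_{\ge1}$.
The next lemma adapts an argument from~\cite{FGP}.

\begin{lemma}\label{lem:sym}
	Let $\rho=\pair{h,\id}\,\lambda$ be an exchangeable state on $Y\otimes X^\N$.
	Then $h\sigma\ase{\lambda}h$ for every finite permutation $\sigma$.
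	Moreover, the state $\pair{h^\N,\id}\,\lambda$ on $Y^\N\otimes X^\N$ is invariant under injections applied to either factor.
\end{lemma}
\begin{proof}
	We have $\pair{h\sigma,\id}\,\lambda=(\id\otimes\sigma^{-1})\pair{h,\id}\,\sigma\lambda=\rho$, which is the first claim.
	It gives
	\[
		\pair{h^\N,\sigma}\,\lambda=\pair{h^\N\sigma,\sigma}\,\lambda=\pair{h^\N,\id}\,\lambda .
	\]
	So the state is exchangeable in the second factor.
	It is exchangeable in the first because $h^\N$ is.
\end{proof}

\section{Comparison of Experiments without Distribution Objects}\label{sec:bss}

\begin{assumption}\label{ass}
	In this section, $\cC$ is a Markov category with conditionals and countable Kolmogorov products.
\end{assumption}

\subsection{The Theorems of de Finetti and Doob}

The second condition below is the synthetic counterpart of Doob's consistency theorem~\cite{Doob}.
Read $\Omega$ as a parameter space with a prior and $a$ as a statistical model.
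The condition then says that an infinite sample almost surely determines the distribution from which it was drawn.

\begin{theorem}\label{thm:equiv}
	Under Assumption~\ref{ass}, the following are equivalent:
	\begin{enumerate}[label=\textup{(\alph*)}]
		\item\label{it:df} Every sequence of random variables with exchangeable law satisfies $x_0\perp x_1\mid x_{\ge2}$.
		\item\label{it:doob} Every kernel is measurable with respect to its sample sequence.
		\item\label{it:mom} If two kernels $a,b\colon\Omega\to X$ satisfy $\E\pair{a,b}^\N=\E\pair{a,a}^\N$, then $a=b$.
		\item\label{it:sub} For every exchangeable state $\pair{h,\id}\,\lambda$ on $Y\otimes X^\N$ and every injection $j$, we have $hj\ase{\lambda}h$.
	\end{enumerate}
	If they hold, then every kernel $a$ with sample sequence $\bar x$ satisfies
	\begin{equation}\label{eq:doob}
		a=d_\lambda\,\bar x,\qquad\text{where }\lambda=\E a^\N .
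	\end{equation}
\end{theorem}
\begin{proof}
	\ref{it:df} $\Rightarrow$ \ref{it:doob}:
	Let $\bar x$ be a sample sequence of $a$.
	The law of $(\omega,\bar x)$ is exchangeable, and we write it as $\pair{h,\id}\,\lambda$.
	Let $(\bar y,\bar w)$ have the law $\pair{h^\N,\id}\,\lambda$, so that $y_0\perp y_{\ge2}\mid\bar w$.
	By Lemma~\ref{lem:sym}, we have $(\bar y,\bar w)\sim(\bar y,w_{\ge2})$, and hence
	\[
		y_0\perp y_{\ge2}\mid w_{\ge2}.
	\]
	The same lemma shows that the sequence of pairs $(y_n,w_n)$ is exchangeable.
	Applying~\ref{it:df} to it gives
	\[
		y_0\perp w_1\mid y_{\ge2},w_{\ge2}.
	\]
	The chain rule now yields $y_0\perp w_1\mid w_{\ge2}$.
	Since $(y_0,w_{\ge1})\sim(\omega,\bar x)$, this says that $\omega\perp x_0\mid x_{\ge1}$.
	Therefore $a=\E[x_0\mid\omega,x_{\ge1}]$ is $x_{\ge1}$-measurable.

	\ref{it:doob} $\Rightarrow$ \eqref{eq:doob}:
	Suppose that $a=d\bar x$.
	As $(\omega,\bar x)\sim(\omega,x_{\ge1})$, we also have $a=dx_{\ge1}$.
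	The tower rule gives $\E[x_0\mid x_{\ge1}]=dx_{\ge1}$, so that $d\ase{\lambda}d_\lambda$.

	\eqref{eq:doob} $\Rightarrow$ \ref{it:mom}:
	Let $\lambda$ be the common state, and let $d',d''$ be the two marginals of its predictor.
	Equation~\eqref{eq:doob} for $\pair{a,a}$ shows that $d'\ase{\lambda}d''$.
	For a sample sequence $\bar x$ of $\pair{a,b}$, the same equation gives $a=d'\bar x=d''\bar x=b$.

	\ref{it:mom} $\Rightarrow$ \ref{it:sub}:
	Lemma~\ref{lem:sym} gives $\pair{h^\N,j}\,\lambda=\pair{h^\N,\id}\,\lambda$.
	Postcomposing with $\id\otimes h^\N$ produces the hypothesis of~\ref{it:mom} for the kernels $h$ and $hj$ on $(X^\N,\lambda)$.

	\ref{it:sub} $\Rightarrow$ \ref{it:df}:
	Apply~\ref{it:sub} to the law of $(x_0,x_{\ge1})$ and the shift.
	It says that $\E[x_0\mid x_{\ge1}]$ is $x_{\ge2}$-measurable.
\end{proof}

\begin{definition}
	We say that $\cC$ has the \emph{de Finetti property} if the conditions of Theorem~\ref{thm:equiv} hold.
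\end{definition}

\subsection{Conditioning on a Kernel}

In a representable category, a kernel $c$ determines a random variable $c^\sharp$ on which one can condition.
We now construct this operation from the de Finetti property alone.

For a kernel $c\colon\Omega\to Z$, let $\A(c)$ be the class of all kernels $h\,c^\N$, where $h$ is any morphism out of $Z^\N$.
For a countable family indexed by $K$, we have
\begin{equation}\label{eq:closed}
	\pair{h_k\,c^\N}_{k\in K}=\Bigl(\bigotimes_{k\in K}h_k\Bigr)\,c^{K\times\N}.
\end{equation}
Hence $\A(c)$ is the smallest class that contains $c$ and is closed under postcomposition and countable pairing.
For a random variable $x$, it consists of the $x$-measurable kernels, so the notation below extends the previous one.

\begin{proposition}\label{prop:condexp}
	Let $\cC$ have the de Finetti property, and let $a,c$ be kernels on the same sample space.
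	\begin{enumerate}[label=\textup{(\roman*)}]
		\item\label{it:sep} A kernel $b\in\A(c)$ is determined by the state $\E\pair{b,c^\N}$.
		\item\label{it:ex} There is a unique kernel $\E[a\mid c]\in\A(c)$ such that $\E\pair{\E[a\mid c],b}=\E\pair{a,b}$ for all $b\in\A(c)$.
		\item\label{it:formula} If $\bar z$ is a sample sequence of $c$ and $h$ is a conditional of $\E\pair{a,c^\N}$ given the second factor, then
		\[
			\E[a\mid c]=h\,c^\N=\E[a\mid\bar z].
		\]
	\end{enumerate}
\end{proposition}
\begin{proof}
	Every kernel $b$ on the original sample space satisfies $\E\pair{b,c^\N}=\E\pair{b,\bar z}$.
	By~\eqref{eq:doob}, every $b\in\A(c)$ is $\bar z$-measurable, and is therefore determined by this state.
	This proves~\ref{it:sep} and the uniqueness in~\ref{it:ex}.

	The state $\E\pair{a,c^\N}$ is exchangeable.
	Let $\bar z'$ and $\bar z''$ be the even and odd subsequences of $\bar z$.
	Theorem~\ref{thm:equiv}\ref{it:sub} gives
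	\[
		\E[a\mid\bar z]=h\bar z=h\bar z'=h\bar z''.
	\]
	Since $\E[\bar z''\mid\omega,\bar z']=c^\N$, conditioning the last equation on $(\omega,\bar z')$ yields $h\bar z'=h\,c^\N$.
	Thus $\E[a\mid\bar z]=h\,c^\N$, and
	\[
		\E\pair{h\,c^\N,c^\N}=\E\pair{h\,c^\N,\bar z}=\E\pair{a,\bar z}=\E\pair{a,c^\N}.
	\]
	Postcomposition in the second factor extends this equation to all $b\in\A(c)$.
\end{proof}

By uniqueness, $\E[-\mid c]$ depends only on $\A(c)$, fixes its members and commutes with postcomposition.
The tower rule $\E[\E[a\mid c']\mid c]=\E[a\mid c]$ holds whenever $c\in\A(c')$.
All of this is unaffected by extending the sample space.

\subsection{The Blackwell--Sherman--Stein Theorem for Replica Measures}

Let $m$ be a state on $\Theta$, and let $f\colon\Theta\to X$ and $g\colon\Theta\to Y$ be two experiments.
Following~\cite{FGPR}, we write $f\asinf{m}g$ if $cf\ase{m}g$ for some garbling $c\colon X\to Y$.
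We use a variant of~\cite[Theorem~5.4]{FGPR}.

\begin{lemma}\label{lem:post}
	We have $f\asinf{m}g$ if and only if some sample space carries random variables $x$ and $y$ with laws $fm$ and $gm$ such that
	\begin{equation}\label{eq:mart}
		\E[f^\dagger x\mid y]=g^\dagger y .
	\end{equation}
\end{lemma}
\begin{proof}
	Given a garbling $c$, take $\theta$ with law $m$, a sample $x$ of $f\theta$, and a sample $y$ of $cx$.
	Then $\E[\theta\mid x,y]=f^\dagger x$ and $\E[\theta\mid y]=g^\dagger y$, so~\eqref{eq:mart} follows from the tower rule.

	Conversely, assume~\eqref{eq:mart} and let $\theta$ be a sample of $f^\dagger x$.
	Then $\theta\perp y\mid x$, and the pairs $(\theta,x)$ and $(\theta,y)$ have laws $\pair{\id,f}\,m$ and $\pair{\id,g}\,m$.
	Writing $\E[y\mid x,\theta]=cx$, we get $g\theta=\E[y\mid\theta]=c\,\E[x\mid\theta]=cf\theta$.
\end{proof}

\begin{definition}
	The \emph{replica measure} of $f$ is the exchangeable state
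	\[
		\tilde f_m=(f^\dagger)^\N f m\colon I\to\Theta^\N .
	\]
	For an exchangeable state $q$ on $\Theta^\N$, a \emph{$q$-dilation} is an exchangeable morphism $t\colon\Theta^\N\to\Theta^\N$ whose initial marginal $t_0\colon\Theta^\N\to\Theta$ satisfies $t_0\ase{q}d_q$.
	We write $p\sqsubseteq q$ if $p=tq$ for some $q$-dilation $t$.
\end{definition}

In a representable category, $\tilde f_m=\samp^\N\hat f_m$, where $\hat f_m$ is the standard measure of~\cite{FGPR}.
The condition on $t_0$ says that a single term of the output is distributed like one further term of the input.
This is how preservation of the mean is expressed in terms of samples.

\begin{theorem}\label{thm:bss}
	Under Assumption~\ref{ass}, $\cC$ has the de Finetti property if and only if the equivalence
	\begin{equation}\label{eq:bss}
		f\asinf{m}g\quad\iff\quad\tilde f_m\sqsubseteq\tilde g_m
	\end{equation}
	holds for all priors $m$ and all experiments $f$ and $g$.
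\end{theorem}
\begin{proof}
	First assume the de Finetti property, and put $p=\tilde f_m$ and $q=\tilde g_m$.

	Suppose that $f\asinf{m}g$.
	Take $x,y$ as in Lemma~\ref{lem:post}, and put $a=f^\dagger x$ and $b=g^\dagger y$.
	The tower rule and~\eqref{eq:mart} give $\E[a\mid b]=b$.
	Let $\bar z$ be a sample sequence of $b$, which has law $q$, and write $\E[\omega\mid\bar z]=r\bar z$.
	The morphism $t=a^\N r$ is exchangeable and satisfies $tq=\E a^\N=p$.
	It is a $q$-dilation, because Proposition~\ref{prop:condexp} and~\eqref{eq:doob} give
	\[
		t_0\bar z=\E[a\mid\bar z]=\E[a\mid b]=b=d_q\bar z .
	\]

	Suppose next that $p=tq$ for a $q$-dilation $t$.
	Let $(\bar z,\bar w)$ have the law $\pair{\id,t}\,q$, which is exchangeable in $\bar w$.
	Theorem~\ref{thm:equiv}\ref{it:sub} gives $\bar z\perp w_0\mid w_{\ge1}$, so that $\E[w_0\mid\bar z,w_{\ge1}]=d_pw_{\ge1}$.
	Using $(\bar z,\bar w)\sim(\bar z,w_{\ge1})$, we obtain
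	\[
		\E[d_p\bar w\mid\bar z]=\E[d_pw_{\ge1}\mid\bar z]=\E[w_0\mid\bar z]=d_q\bar z .
	\]
	On another sample space, take $y$ with law $gm$ and a sample sequence of $g^\dagger y$, and glue this sequence to $\bar z$.
	Likewise take $x$ with law $fm$, and glue a sample sequence of $f^\dagger x$ to $\bar w$.
	Then $y\perp\bar w\mid\bar z$, while~\eqref{eq:doob} gives $g^\dagger y=d_q\bar z$ and $f^\dagger x=d_p\bar w$.
	Hence $\E[f^\dagger x\mid y,\bar z]=g^\dagger y$, which implies~\eqref{eq:mart}.

	Finally, assume that~\eqref{eq:bss} always holds.
	We verify Theorem~\ref{thm:equiv}\ref{it:mom}.
	Let $a,b\colon\Omega\to X$ be kernels on $(\Omega,\mu)$ with $\E\pair{a,b}^\N=\E\pair{a,a}^\N$.
	Put $\Theta=X\otimes X$ and $m=\E\pair{a,a}=\E\pair{a,b}$.
	Let $f,g\colon\Theta\to\Omega$ be Bayesian inverses of $\pair{a,a}$ and $\pair{a,b}$, respectively.
	Then $fm=gm=\mu$, and we may take $f^\dagger=\pair{a,a}$ and $g^\dagger=\pair{a,b}$.
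	The hypothesis thus reads $\tilde f_m=\tilde g_m$.

	Since $f\asinf{m}f$, we have $\tilde f_m\sqsubseteq\tilde f_m=\tilde g_m$, and so $f\asinf{m}g$.
	Lemma~\ref{lem:post} provides $x,y$ with law $\mu$ such that $\E[\pair{a,a}x\mid y]=\pair{a,b}y$.
	The two marginals of this equation give $ay=\E[ax\mid y]=by$, and hence $a=b$.
\end{proof}

\section{Representable Extensions}\label{sec:ext}

Our plan is to promote all kernels to random variables of a larger category.
We first give a general way of building a Markov category from joint laws and an independence relation.
It will also be used for the counterexample in Section~\ref{sec:counter}.

\subsection{Independence Systems as Markov Categories}

Fix a set of \emph{sorts}.
A \emph{frame} is a countable set whose elements are labelled by sorts, and maps of frames preserve the labels.
Let $L$ be a contravariant functor from frames to sets.
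We call the elements of $L(V)$ \emph{types}.

Given an \emph{ambient type} $\lambda\in L(V)$, a \emph{tuple} of shape $A$ is a map $a\colon A\to V$.
Its type is $[a]=L(a)(\lambda)$.
Concatenation of tuples is written as juxtaposition.
Suppose that each set $L(A\sqcup B\sqcup C)$ comes with a subset of \emph{independent} types, and write $a\perp b\mid c$ when $[abc]$ is independent.

\begin{definition}
	These data form an \emph{independence system} if the following hold.
	\begin{enumerate}[label=\textup{(I\arabic*)}]
		\item\label{I1} $L(\emptyset)$ is a singleton, and $L(\bigcup_nV_n)=\lim_nL(V_n)$ for every increasing sequence of frames.
		\item\label{I2} In every ambient type, $a\perp b\mid c$ depends only on the images of the three tuples.
		It is symmetric in $a$ and $b$, satisfies the chain rule~\eqref{eq:chain}, and holds when $b=c$.
		\item\label{I3} Any two types on $A\sqcup C$ and $B\sqcup C$ that agree on $C$ have exactly one independent common extension to $A\sqcup B\sqcup C$.
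	\end{enumerate}
\end{definition}

Such axioms are familiar from conditional products~\cite{DS}, stationary independence relations~\cite{TZ} and independence structures on categories~\cite{Simpson}.

\begin{lemma}\label{lem:draw}
	Let $x$ be a tuple of shape $A$, and let $\rho\in L(A\sqcup B)$ extend $[x]$.
	The ambient type can be enlarged by a tuple $y$ such that $[xy]=\rho$ and $y\perp c\mid x$ for all tuples $c$ of the original ambient type.
	The type $[xcy]$ depends only on $[xc]$ and $\rho$.
\end{lemma}
\begin{proof}
	We first show that $[xx']=[xx]$ implies $[x'c]=[xc]$ for all $c$.
	The hypothesis gives $x'\perp x'\mid x$, and~\ref{I2} gives $x'\perp c\mid x'x$.
	The chain rule yields $x'\perp c\mid x$.
	Since also $x\perp c\mid x$, the uniqueness in~\ref{I3} gives $[x'cx]=[xcx]$.

	Now apply~\ref{I3} to $\rho$ and $[x\,\id_V]$ over $A$.
	By the previous paragraph, the resulting copy $x'$ of $A$ can be replaced by $x$ in every type.
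	This proves existence, and the last claim is the uniqueness in~\ref{I3}.
\end{proof}

We define a category $\cM(L)$ as follows.
An object $X$ is a frame $A$ together with a set of \emph{admissible} types in $L(A)$.
An \emph{element} of $X$ is a tuple with admissible type.
If $Y$ has frame $B$, then a morphism $f\colon X\to Y$ assigns to each admissible type of $X$ an extension to $A\sqcup B$ whose restriction to $B$ is admissible.

We call $y$ a \emph{draw from $f$ at $x$, fresh over $c$}, if $[xy]=f[x]$ and $y\perp c\mid x$.
By Lemma~\ref{lem:draw}, the following operations are well defined.
\begin{itemize}
	\item The composite is $(gf)[x]=[xz]$. Here $y$ is a draw from $f$ at $x$, and $z$ is a draw from $g$ at $y$, fresh over $x$.
	\item The object $X\otimes X'$ has the disjoint union as its frame, and a type is admissible if both its restrictions are. The unit is the empty frame with its unique type.
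	\item The tensor product of morphisms is $(f\otimes f')[xx']=[xx'yy']$. Here $y$ is a draw from $f$ at $x$, fresh over $x'$, and $y'$ is a draw from $f'$ at $x'$, fresh over $xy$.
	\item Identities, coherence isomorphisms, copying and discarding are given by reindexing tuples.
\end{itemize}

\begin{proposition}\label{prop:ML}
	$\cM(L)$ is a Markov category with conditionals and countable Kolmogorov products. Moreover:
	\begin{enumerate}[label=\textup{(\roman*)}]
		\item\label{it:det} $f$ is deterministic if and only if $y\perp y\mid x$ whenever $[xy]=f[x]$.
		\item\label{it:ase} $f\ase{p}g$ if and only if $f[x]=g[x]$ for every draw $x$ from $p$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	Symmetry and the chain rule give the two implications
	\begin{align}
		y\perp c\mid x,\quad z\perp cx\mid y
			&\quad\implies\quad z\perp c\mid x, \label{eq:seq}\\
		y\perp cx'\mid x,\quad y'\perp cxy\mid x'
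			&\quad\implies\quad yy'\perp c\mid xx',\quad y\perp cx'y'\mid x. \label{eq:par}
	\end{align}
	For~\eqref{eq:seq}, pass through $z\perp c\mid xy$.
	For the first conclusion of~\eqref{eq:par}, pass through $y\perp c\mid xx'$ and $y'\perp c\mid xx'y$.
	For the second, pass through $y\perp y'\mid cxx'$.

	Consider a finite list of draws, each fresh over all earlier tuples.
	By~\eqref{eq:seq} and~\eqref{eq:par}, two consecutive draws in sequence or in parallel constitute one fresh draw from the composite or the tensor product.
	By the last conclusion of~\eqref{eq:par}, two consecutive parallel draws may be interchanged.
	Grouping a list of three draws in two ways proves associativity of composition and naturality of the associator.
	Interchanging two draws proves naturality of the symmetry.
	Interchanging the middle two in a list of four proves $(g\otimes g')(f\otimes f')=gf\otimes g'f'$.

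	A reindexing of $x$ is itself a draw from the corresponding morphism, and it is fresh over everything.
	This gives the unit, coherence and comonoid equations.
	The unit object is clearly terminal, so $\cM(L)$ is a Markov category.
	Claims~\ref{it:det} and~\ref{it:ase} follow from the uniqueness in~\ref{I3}.

	To define a conditional of $f\colon W\to X\otimes Y$, consider an admissible type $[wx]$.
	If it is a restriction of $f[w]$, extend it by $f[w]$.
	Otherwise, extend it by a draw from the $Y$-marginal of $f$ at $w$, fresh over $x$.
	Only the first case enters the defining equation of a conditional, which therefore holds.

	For countably many objects, take the disjoint union of their frames and the types with admissible restrictions.
	The projections are reindexings and hence deterministic.
	The limit property, also after tensoring with any object, follows by applying~\ref{I1} to each input type separately.
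\end{proof}

\subsection{The Independence System of Kernels}\label{sec:kernelsystem}

In this subsection, $\cC$ is small, satisfies Assumption~\ref{ass}, and has the de Finetti property.
We take its objects as sorts.
We identify a countable family $a=(a_v)$ of kernels on a sample space with its pairing, and set
\[
	[a]=\E a^\N,
	\qquad\qquad
	a\perp b\mid c\ \iff\ \E[a^\N\mid bc]=\E[a^\N\mid c].
\]
Let $L_\cC(V)$ be the set of all states $[a]$, where $a$ ranges over families of kernels with the codomains prescribed by $V$.
Maps of frames act by reindexing these families.

\begin{proposition}
	$L_\cC$ is an independence system.
\end{proposition}
\begin{proof}
	Suppose that $[c]=[c']$, possibly on different sample spaces.
	The state $\E\pair{h\,c^\N,c^\N}$ depends only on $h$ and $[c]$.
	By Proposition~\ref{prop:condexp}\ref{it:sep}, the assignment $h\,c^\N\mapsto h\,c'^\N$ is therefore a well-defined bijection $\A(c)\to\A(c')$.
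	It preserves means and postcomposition, and it preserves pairing by~\eqref{eq:closed}.
	Consequently it preserves conditional expectations as well.
	This shows that reindexing and independence are well defined on types.

	\ref{I2}:
	Independence says that $\E[a'\mid bc]=\E[a'\mid c]$ for all $a'\in\A(a)$, so it depends only on the images of the tuples.
	The case $b=c$ is trivial, and the chain rule follows from the tower rule.
	For symmetry, note that we always have
	\[
		\E\pair{\E[a^\N\mid c],\,b^\N,\,c^\N}=\E\pair{\E[a^\N\mid c],\,\E[b^\N\mid c],\,c^\N}.
	\]
	Applying Proposition~\ref{prop:condexp} to $\A(bc)$ shows that $a\perp b\mid c$ is equivalent to
	\begin{equation}\label{eq:factor}
		\E\pair{a^\N,b^\N,c^\N}=\E\pair{\E[a^\N\mid c],\,\E[b^\N\mid c],\,c^\N},
	\end{equation}
	which is symmetric in $a$ and $b$.

	\ref{I3}:
	The left-hand side of~\eqref{eq:factor} is $[abc]$.
	By Proposition~\ref{prop:condexp}\ref{it:formula}, the right-hand side is determined by $[ac]$ and $[bc]$.
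	This proves uniqueness.

	For existence, let $a,c$ be families on $\Omega$ and $b,c'$ families on $\Omega'$, with $[c]=[c']=\lambda$.
	Take sample sequences of $c$ and $c'$, and glue them to a single sequence $\bar z$.
	By~\eqref{eq:doob}, we have $c=d_\lambda\bar z=c'$ on the glued space.
	Since $\omega\perp\omega'\mid\bar z$, we also have
	\[
		\E[a^\N\mid\bar z,\omega']=\E[a^\N\mid\bar z]=\E[a^\N\mid c].
	\]
	Both $b$ and $c$ are $\omega'$-measurable, so the tower rule gives $a\perp b\mid c$.

	\ref{I1}:
	The empty frame has one type, and a type is determined by its finite restrictions because it is a state on a Kolmogorov product.
	Now let $\lambda_n\in L_\cC(V_n)$ be compatible.
	By the gluing just performed, a family of type $\lambda_n$ on $\Omega_n$ can be completed to one of type $\lambda_{n+1}$ on an extension $\Omega_{n+1}\to\Omega_n$.
	Do this recursively.
	The laws of the induced random variables $\Omega_n\to\Omega_0\otimes\dots\otimes\Omega_n$ are compatible, and so define a state on $\bigotimes_n\Omega_n$.
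	This sample space extends every $\Omega_n$, compatibly by Lemma~\ref{lem:transfer}.
	The union of our families has the required type on it.
\end{proof}

We can thus regard the elements of objects of $\cM(L_\cC)$ as families of kernels.
Observe that
\begin{equation}\label{eq:detkernel}
	u\perp u\mid x\quad\iff\quad u\in\A(x),
\end{equation}
and that $u\perp c\mid x$ then holds for all $c$.

The point of the construction is that the conditional type of a kernel $y$ given $x$ is encoded by $\E[y^\N\mid x]$, which is again a kernel.
Distributions of all higher orders are therefore obtained in one step.

\begin{proposition}\label{prop:rep}
	$\cM(L_\cC)$ is a.s.-compatibly representable.
\end{proposition}
\begin{proof}
	Let $Y$ be an object, and let $Z$ be the Kolmogorov product of the sorts in its frame.
	The frame of $PY$ is a single point of sort $Z^\N$.
	Its admissible types are those of the kernels
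	\begin{equation}\label{eq:param}
		u=\E[y^\N\mid x],
	\end{equation}
	where $y$ is an element of $Y$ and $x$ is arbitrary.

	In this situation $u\in\A(x)$, so the tower rule gives
	\begin{equation}\label{eq:canon}
		\E[y^\N\mid u]=u=\E[y^\N\mid xu].
	\end{equation}
	In particular, $y\perp x\mid u$.
	Furthermore, the type
	\[
		[uy]=\E\pair{u^\N,y^\N}=\E\pair{u^\N,u}
	\]
	depends only on $[u]$.
	We can therefore define $\samp\colon PY\to Y$ by $\samp[u]=[uy]$.

	Given $f\colon X\to Y$ with $f[x]=[xy]$, put $f^\sharp[x]=[xu]$ with $u$ as in~\eqref{eq:param}.
	This morphism is deterministic by~\eqref{eq:detkernel}.
	It satisfies $\samp\,f^\sharp=f$, because $y$ is a draw from $\samp$ at $u$, fresh over $x$.

	For uniqueness, let $g\colon X\to PY$ be deterministic with $\samp\,g=f$.
	Draw $u$ from $g$ at $x$, and then $y$ from $\samp$ at $u$, fresh over $x$.
	Then $[xy]=f[x]$.
	Using $u\in\A(x)$, freshness, and the first equation of~\eqref{eq:canon} in turn, we get
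	\[
		\E[y^\N\mid x]=\E[y^\N\mid xu]=\E[y^\N\mid u]=u .
	\]
	Thus $g=f^\sharp$.

	Finally, $f^\sharp[x]$ depends only on $f[x]$.
	A.s.-compatibility therefore follows from Proposition~\ref{prop:ML}\ref{it:ase}.
\end{proof}

As in the theory of probability sheaves (see~\cite{Stein}), we represent an object of $\cC$ by the random variables with values in it.

\begin{proposition}\label{prop:functor}
	There is a Markov functor $J\colon\cC\to\cM(L_\cC)$ that preserves countable Kolmogorov products and has the following properties for every state $\nu$ on an object $X$ of $\cC$:
	\begin{enumerate}[label=\textup{(\roman*)}]
		\item\label{it:refl} For $f,g\colon X\to Y$, we have $Jf\ase{J\nu}Jg$ if and only if $f\ase{\nu}g$.
		\item\label{it:full} Every morphism $JX\to JY$ is $J\nu$-a.s.\ equal to $Jf$ for some $f\colon X\to Y$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	The frame of $JX$ is a single point of sort $X$, and its admissible types are those of random variables.
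	The predictor of such a type is the projection to the initial coordinate.
	By~\eqref{eq:doob}, every element of $JX$ therefore equals its own sample.
	Hence countably many such elements can be made into random variables by sampling their pairing.

	For a family of random variables, the type and the ordinary joint law determine each other.
	It follows that a morphism $JX\to JY$ is the same thing as an assignment, to each state $\nu$ on $X$, of a state on $X\otimes Y$ with marginal $\nu$.
	Define $Jf$ by
	\[
		\nu\longmapsto\pair{\id,f}\,\nu .
	\]
	Claims~\ref{it:refl} and~\ref{it:full} then follow from Proposition~\ref{prop:ML}\ref{it:ase} and the existence of conditionals.

	A sample $y$ of $fx$ satisfies $\E[y^\N\mid\omega]=\id^\N fx\in\A(x)$.
	It is therefore a draw from $Jf$ at $x$, fresh over all earlier kernels.
	So composites and tensor products of morphisms $Jf$ are computed by successive sampling in $\cC$.
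	In particular, $J$ is a functor.

	By~\eqref{eq:detkernel}, pairing a countable family of random variables and taking components define inverse deterministic morphisms
	\[
		\bigotimes_iJX_i\ \cong\ J\Bigl(\bigotimes_iX_i\Bigr).
	\]
	They commute with all reindexings, including copying and the projections.
	For finite families, they are natural by the description of tensor products through sampling.
	Hence $J$ is a Markov functor that preserves countable Kolmogorov products.
\end{proof}

\begin{remark}
	The functor $J$ is generally not full.
	A morphism $JX\to JY$ may depend on the law of its input, much like the prior-dependent garblings of~\cite[Section~5.4]{FGPR}.
\end{remark}

\subsection{The Extension Theorem}

\begin{theorem}\label{thm:main}
	Let $\cC$ be a small Markov category with conditionals and countable Kolmogorov products.
	Then the following are equivalent:
	\begin{enumerate}[label=\textup{(\roman*)}]
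		\item\label{m1} There is a faithful Markov functor $J\colon\cC\to\cD$ preserving countable Kolmogorov products, where $\cD$ is a.s.-compatibly representable and has conditionals.
		\item\label{m2} Every $\cC_W$ satisfies the equivalent conditions of Theorem~\ref{thm:equiv}.
		\item\label{m3} The BSS equivalence~\eqref{eq:bss} holds in every $\cC_W$.
	\end{enumerate}
	In this case, the extension can be chosen so that $\cD$ has countable Kolmogorov products and
	\begin{equation}\label{eq:conservative}
		f\asinf{m}g\quad\iff\quad Jf\asinf{Jm}Jg
	\end{equation}
	holds for all priors $m$ and experiments $f,g$ in $\cC$.
\end{theorem}
\begin{proof}
	The equivalence of~\ref{m2} and~\ref{m3} is Theorem~\ref{thm:bss}.

	\ref{m1} $\Rightarrow$ \ref{m2}:
	We follow the proof of de Finetti's theorem in~\cite{FGP}, keeping an extra factor $Y$.
	The induced functor $\cC_W\to\cD_{JW}$ satisfies the same hypotheses as $J$, so it suffices to treat $\cC$ itself.

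	Let $\pair{h,\id}\,\lambda$ be an exchangeable state on $Y\otimes X^\N$.
	By Lemma~\ref{lem:sym}, we have $h\sigma\ase{\lambda}h$ for all finite permutations $\sigma$.
	Now work in $\cD$, omitting $J$ from the notation.
	A.s.-compatibility gives $h^\sharp\sigma\ase{\lambda}h^\sharp$, so the state $\pair{h^\sharp,\id}\,\lambda$ is exchangeable.
	Since $X^\N$ is still a Kolmogorov product in $\cD$, this state is invariant under every injection $j$.
	On the sample space $(X^\N,\lambda)$, this means that
	\[
		(h^\sharp,j)\sim(h^\sharp,\id).
	\]
	On the right, the first component is obtained by applying $h^\sharp$ to the second.
	By Lemma~\ref{lem:transfer}, the same holds on the left, so $h^\sharp\ase{\lambda}h^\sharp j$.
	Postcomposing with $\samp$ and using faithfulness gives $h\ase{\lambda}hj$ in $\cC$.
	This is Theorem~\ref{thm:equiv}\ref{it:sub}.

	\ref{m2} $\Rightarrow$ \ref{m1}:
	Apply Section~\ref{sec:kernelsystem} to each $\cC_W$, and set
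	\[
		\cD=\prod_{W\in\cC}\cM(L_{\cC_W}).
	\]
	Conditionals, Kolmogorov products, distribution objects and a.s.\ equality in a product are given componentwise.
	So $\cD$ has the required properties by Propositions~\ref{prop:ML} and~\ref{prop:rep}.

	Let the components of $J$ be the composites $\cC\to\cC_W\to\cM(L_{\cC_W})$, where the first functor ignores the parameter.
	Suppose that $Jf=Jg$ for $f,g\colon X\to Y$.
	Take $W=X$ and the state of $\cC_X$ represented by $\id_X$.
	Proposition~\ref{prop:functor}\ref{it:refl} gives $\pair{\id,f}=\pair{\id,g}$ in $\cC$, so $f=g$.
	Thus $J$ is faithful.

	The forward implication of~\eqref{eq:conservative} holds for every Markov functor.
	For the converse, take a garbling in $\cD$ and consider its component at $W=I$.
	By Proposition~\ref{prop:functor}\ref{it:full}, this component agrees with the image of some $c\colon X\to Y$ at the type determined by $fm$.
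	Its composite with the image of $f$ therefore agrees with the image of $cf$ at the type determined by $m$.
	Proposition~\ref{prop:functor}\ref{it:refl} now gives $cf\ase{m}g$.
\end{proof}

By~\eqref{eq:conservative}, informativeness in $\cC$ can also be decided by the original dilation criterion~\cite[Theorem~5.13]{FGPR}, with the standard measures formed in $\cD$.

The theorem has content even when $\cC$ is representable already.

\begin{corollary}\label{cor:unique}
	In an a.s.-compatibly representable Markov category with conditionals and countable Kolmogorov products, the morphism $\samp^\N\colon PX\to X^\N$ is a monomorphism for every $X$.
\end{corollary}
\begin{proof}
	The implication \ref{m1} $\Rightarrow$ \ref{m2} does not use smallness, so every $\cC_W$ has the de Finetti property.
	Regard a morphism $p\colon W\to PX$ as a sample space in $\cC_W$, and put $\lambda=\samp^\N p$.
	For a sample sequence $\bar x$ of the kernel $\samp$, equation~\eqref{eq:doob} reads $\samp\,\omega=d_\lambda\bar x$.
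	A.s.-compatibility gives $\omega=d_\lambda^\sharp\bar x$.
	Taking laws, we find that $p=d_\lambda^\sharp\lambda$ is determined by $\lambda$.
\end{proof}

The main theorem of~\cite{FGP} states that, under these hypotheses, every exchangeable morphism into $X^\N$ factors through $\samp^\N$.
With the corollary, it follows that $PX$ is the joint equalizer of the finite permutations of $X^\N$.

\begin{corollary}\label{cor:cs}
	Let $\cC$ be a small Markov category with conditionals and countable Kolmogorov products that satisfies the Cauchy--Schwarz axiom~\cite{AH}:
	\[
		\pair{a,a}\,p=\pair{a,b}\,p=\pair{b,b}\,p\quad\implies\quad a\ase{p}b .
	\]
	Then $\cC$ has a representable extension.
\end{corollary}
\begin{proof}
	Let $\mu\colon W\to\Omega$ be a sample space in $\cC_W$, and put $p=\pair{\id_W,\mu}$.
	The hypothesis of Theorem~\ref{thm:equiv}\ref{it:mom} has the displayed premises among its marginals.
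	Hence that condition holds in $\cC_W$.
\end{proof}

\begin{example}
	Let $L(V)$ be the set of centered Gaussian measures on $\R^V$, with ordinary conditional independence.
	This is an independence system with one sort.
	Restricting to a set of frames makes $\cM(L)$ small.

	If $(w,\bar x)$ is exchangeable in $\bar x$, then the classical de Finetti theorem gives $x_0\perp x_1\mid wx_{\ge2}$.
	So a conditional of $x_0$ given $wx_{\ge2}$ in $\cM(L)$ is also one given $wx_{\ge1}$, and Theorem~\ref{thm:main}\ref{m2} holds.
	However, $\cM(L)$ is not representable.
	Each object has at most one deterministic state, the Dirac measure at zero, whereas the real line has infinitely many states.
\end{example}

\section{A Markov Category without Representable Extensions}\label{sec:counter}

\subsection{Representability Implies Agreement}

Consider two agents who observe random variables $x$ and $y$ and form posteriors about $\theta$.
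We say that the second agent \emph{knows} the posterior of the first if $\E[\theta\mid x]$ is $y$-measurable.
Aumann's argument~\cite{Aumann} then takes the following form.

\begin{proposition}\label{prop:aumann}
	Let $\cC$ have conditionals and admit a faithful Markov functor to an a.s.-compatibly representable Markov category with conditionals.
	If $\E[\theta\mid x]$ is $y$-measurable and $\E[\theta\mid y]$ is $x$-measurable, then $\E[\theta\mid x]=\E[\theta\mid y]$.
\end{proposition}
\begin{proof}
	The functor preserves conditionals, and it preserves and reflects a.s.\ equality.
	We may therefore work in its target.
	Write $\E[\theta\mid x]=kx=k'y$ and $\E[\theta\mid y]=ly=l'x$.
	By a.s.-compatibility, the random variable
	\[
		u=\pair{k^\sharp x,\,l'^\sharp x}=\pair{k'^\sharp y,\,l^\sharp y}
	\]
	is both $x$-measurable and $y$-measurable.
	Both posteriors are $u$-measurable, so the tower rule shows that both equal $\E[\theta\mid u]$.
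\end{proof}

\subsection{Colorings of Forests}

We now describe a setting in which an agent who sees the color of one vertex of a tree predicts the same color for the whole tree.

A \emph{configuration} consists of a forest $F$, a set $N$ of \emph{names}, and a function $R\colon N\times F\to\{0,1\}$.
Each name thus carries a coloring of the vertices.
A subset of $F\sqcup N$ is \emph{closed} if it contains every path between two of its vertices.
We write $\cl$ for the closure.

For a closed set $C$ and a vertex $p$, let $\pi_Cp$ be the vertex of $C$ nearest to $p$.
If the component of $p$ does not meet $C$, put $\pi_Cp=*$.
We use the conventions $\pi_C*=*$ and $R(\xi,*)=0$.
Every path from $p$ to $C$ passes through $\pi_Cp$.
Consequently,
\begin{equation}\label{eq:proj}
	\pi_C\pi_B=\pi_C\qquad\text{for closed sets }C\subseteq B .
\end{equation}

Take two sorts, vertices and names.
A type in $L_{\mathrm{for}}(V)$ is an isomorphism class of configurations with a sort-preserving map from $V$ whose image has the whole configuration as its closure.
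Reindexing restricts to the closure of the new image.

For tuples $a,b,c$, put $C=\cl(c)$, $A=\cl(ac)$ and $B=\cl(bc)$.
We declare $a\perp b\mid c$ if the following hold.
\begin{enumerate}[label=(F\arabic*)]
	\item\label{F1} $A\cap B=C$, and every path from $A$ to $B$ meets $C$.
	\item\label{F2} $R(\xi,p)=R(\xi,\pi_Cp)$ for all names $\xi\in A\setminus C$ and vertices $p\in B$.
	\item\label{F3} $R(\xi,p)=R(\xi,\pi_Cp)$ for all names $\xi\in B\setminus C$ and vertices $p\in A$.
\end{enumerate}

\begin{lemma}
	$L_{\mathrm{for}}$ is an independence system.
\end{lemma}
\begin{proof}
	An isomorphism of configurations is determined by its values on a generating set.
	Compatible types therefore form an increasing chain of configurations, each closed in the next.
	Their union is the unique configuration with these restrictions, since closure commutes with increasing unions.
	This proves~\ref{I1}.

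	The path condition in~\ref{F1} is equivalent to the equation $\pi_B=\pi_C$ on the vertices of $A$.
	It implies that $A\cup B$ is closed and that no edge joins $A\setminus C$ to $B\setminus C$.
	So~\ref{F1} determines the forest and the names of $\cl(abc)=A\cup B$, while~\ref{F2} and~\ref{F3} determine the missing values of $R$.
	This is the uniqueness in~\ref{I3}.

	For existence, note that the forest of $A$ arises from that of $C$ by attaching trees at single vertices and adding new components.
	Make the same additions to $B$, and adjoin the names in $A\setminus C$.
	The result is a forest in which $A$ and $B$ are closed and~\ref{F1} holds.
	Define the missing values of $R$ by~\ref{F2} and~\ref{F3}.

	The only part of~\ref{I2} that needs an argument is the chain rule.
	Let $C\subseteq B\subseteq D=\cl(bdc)$.
	We compare $a\perp bd\mid c$ with the conjunction of $a\perp b\mid c$ and $a\perp d\mid bc$.
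	Either side implies~\ref{F1} for $a\perp b\mid c$, so we may assume that $\cl(abc)=A\cup B$.
	\begin{itemize}
		\item We have $A\cap D=C$ if and only if $A\cap B=C$ and $(A\cup B)\cap D=B$.
		By~\eqref{eq:proj}, we have $\pi_D=\pi_C$ on $A$ if and only if $\pi_D=\pi_B=\pi_C$ on $A$.
		This settles~\ref{F1}, which we now assume on both sides.
		\item For~\ref{F2}, let $\xi\in A\setminus C$ be a name and put $r=R(\xi,-)$.
		By~\eqref{eq:proj}, we have $r=r\pi_C$ on $D$ if and only if $r=r\pi_C$ on $B$ and $r=r\pi_B$ on $D$.
		\item For~\ref{F3}, split the names in $D\setminus C$ into those in $B\setminus C$ and those in $D\setminus B$.
		The conditions on the two sides agree because $\pi_B=\pi_C$ on $A$ and $\pi_B$ is the identity on $B$. \qedhere
	\end{itemize}
\end{proof}

\begin{theorem}
	The Markov category $\cM(L_{\mathrm{for}})$ has conditionals and countable Kolmogorov products, but the conclusion of Proposition~\ref{prop:aumann} fails in it.
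	It therefore has no faithful Markov functor to an a.s.-compatibly representable Markov category with conditionals.
	It also lacks the de Finetti property, and the BSS equivalence~\eqref{eq:bss} fails for some pair of experiments.
\end{theorem}
\begin{proof}
	The first claim is Proposition~\ref{prop:ML}.
	Let $X$ be the object given by a single vertex, and $\Theta$ the object given by a single name.
	Each has exactly one type.
	For $i\in\{0,1\}$, let $k_i\colon X\to\Theta$ adjoin a name that gives the input vertex the color $i$.

	Consider the state on $\Theta\otimes X\otimes X$ given by a name $\theta$ and two adjacent vertices $x,y$ with
	\[
		R(\theta,x)=1,\qquad R(\theta,y)=0 .
	\]
	Regard the three projections as random variables.
	Then $\E[\theta\mid x]=k_1x$ and $\E[\theta\mid y]=k_0y$.

	A draw from $k_i$ at $x$, fresh over $\theta y$, is a name different from $\theta$.
	By~\ref{F2}, it gives both vertices the color $i$.
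	A draw from $k_i$ at $y$, fresh over $\theta x$, has the same description.
	Proposition~\ref{prop:ML}\ref{it:ase} therefore gives
	\[
		\E[\theta\mid x]=k_1x=k_1y\ \neq\ k_0x=k_0y=\E[\theta\mid y].
	\]
	Each agent knows the posterior of the other, and the two posteriors differ.

	Finally, put $a=k_0x$ and $b=k_1x$.
	Both $\E\pair{a,b}^\N$ and $\E\pair{a,a}^\N$ are the type of a family of pairwise distinct names with no vertices.
	Since $a\neq b$, Theorem~\ref{thm:equiv}\ref{it:mom} fails, and Theorem~\ref{thm:bss} gives the last claim.
\end{proof}

\end{document}
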